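# Tight Bounds on Budget Violation in Federated Learning with Flexible Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** The FlexFL algorithm of Wang, Perazzone, Ji and Chan uses virtual queues to decide what each client and the server transmit. Its communication budget is proved to hold only if the buffered updates stay bounded, which is an assumption on the algorithm's own trajectory. We remove this assumption and determine the worst-case long-run spending up to absolute constants. Let $\beta$ be the budget per round, relative to the most expensive message, and let $h$ be the learning rate times the smoothness constant. Define $H=h$ for sparsification costs, $H=\min\{h/\sqrt\beta,h^{4/7}\}$ for scale-invariant costs, and $H=\min\{h/\beta,h^{1/4}\}$ for general costs. When $H$ is at most a small multiple of $\beta$, the budget is met, and we obtain the queue-independent residual bound that Wang et al. left open. When $H$ is at least a large multiple of $\beta$, the worst-case spending is $\Theta(H)$ and the model can diverge, for every tuning of the controller. It follows that lowering the budget on a fixed instance can raise the actual spending by an arbitrarily large factor.

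## I. Introduction

Federated learning over wireless links must respect a communication budget while the price of a message changes from round to round. FlexFL [1] handles this by keeping, on each link, a residual of untransmitted updates and a virtual queue of past overspending. In every round, it picks the message that best balances the two.

Theorem 2 of [1] shows that the budget violation vanishes over time, provided that all buffers remain bounded. The controller itself, however, determines whether they do. Overspending lengthens the queue, and a longer queue makes a link hold back more. This perturbs the model and can produce larger gradients, which call for more spending. Relatedly, the residual bounds in [1, Theorem 3] involve either the queue length or the assumed bound, and a queue-independent bound is posed there as future work.

This leads to the following question: *If nothing is assumed about the trajectory, how much can the controller spend?* There are three difficulties. *1)* The controller has no fixed compression ratio and may stay silent for a long time. *2)* Three feedback loops interact: the client queues, the server queue, and the model. *3)* A lower bound cannot prescribe a compressor. It must supply bounded costs under which the controller itself chooses a bad trajectory forever.

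We answer the question for three nested classes of costs, indexed by $\nu$.

| Costs | $\nu$ | Critical $h$ | Worst-case spending above the critical $h$ |
|---|---|---|---|
| Sparsification | $0$ | $\Theta(\beta)$ | $\Theta(h)$ |
| Scale-invariant | $1/2$ | $\Theta(\beta^{3/2})$ | $\Theta(\min\{h/\sqrt\beta,\ h^{4/7}\})$ |
| General | $1$ | $\Theta(\beta^{2})$ | $\Theta(\min\{h/\beta,\ h^{1/4}\})$ |

The paper makes four contributions.

1. Below the critical learning rate, we bound the convergence error, the residuals and the budget violation without assuming bounded buffers or gradients (Theorem 1).
2. We bound the long-run spending at every learning rate allowed in [1] (Theorem 2).
3. We construct matching examples with one client, exact gradients and a convex loss (Theorem 3).
4. We show that a smaller budget can cause far more spending, even for sparsification in a time-varying orthonormal basis (Corollary 1).

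## II. Related Works

The controller of [1] is an instance of the drift-plus-penalty method [2], which is also used for device scheduling in federated learning [3], [4]. The standard analysis assumes bounded penalties. Here the penalty is a squared residual that depends on all earlier decisions.

Error feedback with a prescribed compressor was analyzed in [5], [6], and tight analyses of distributed variants appear in [7]. For compression in both directions, Tang et al. [8] assume bounded residuals. Zheng et al. [9] and Huang et al. [10] bound the squared residuals by $O(\delta^{-4})$ for $\delta$-contractive compressors and bounded gradients. Our estimate of the server's input for $\nu=1$ is the one used in those works. Zou et al. [11] study two-way top-$k$ sparsification under a further assumption on the trajectory. In all these works the compressor is given, so overspending cannot arise.

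Sahu et al. [12] show that a fixed threshold minimizes the total error under a budget when the vectors to be compressed are fixed in advance. They explicitly set aside the dependence of these vectors on past decisions.

We know of no earlier upper or lower bound on the spending of the closed-loop controller. Our upper bounds use the drift inequality of [2] and the classical small-gain argument [13]. Our examples use the virtual iterate of [5], [6].

## III. Federated Learning and FlexFL

### A. Objective and Algorithm

There are $N$ clients, and $f=\frac1N\sum_nF_n$ on $\mathbb R^d$ has minimum $f^*$.

**Assumption 1** (as in [1]). Each $\nabla F_n$ is $L$-Lipschitz, and $\|\nabla F_n-\nabla f\|\le\epsilon$. The stochastic gradient $g_n$ is unbiased with variance at most $\sigma^2$.

In round $t$, client $n$ chooses a probability $q_t^n$ and independently draws $\chi_t^n\sim\mathrm{Bernoulli}(q_t^n)$. Its update is $\Delta_t^n=-\eta\chi_t^ng_n(x_t)/q_t^n$. Starting from $e_0^n=r_0=0$, FlexFL runs

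$$
\begin{aligned}
b_t^n&=e_t^n+\Delta_t^n, & e_{t+1}^n&=b_t^n-v_t^n,\\
a_t&=r_t+\tfrac1N\textstyle\sum_nv_t^n, & r_{t+1}&=a_t-u_t,\qquad x_{t+1}=x_t+u_t.
\end{aligned}\tag{1}
$$

Here $v_t^n$ and $u_t$ are the transmitted messages. We assume $q_t^n\ge1/p$ and $\eta\le1/(4Lp)$, and define

$$h=\eta L\sqrt p\le\tfrac14,\qquad G^2=\epsilon^2+\sigma^2.$$

With full participation, $p=1$ and $h=\eta L$.

### B. Controller and Costs

The clients and the server follow the same rule, so we describe a generic *link* with input $\Delta_t$, buffer $b_t=e_t+\Delta_t$, message $v_t$ and residual $e_{t+1}=b_t-v_t$. Given $V>0$ and an initial queue length $\Phi_0=W\ge0$, the controller of [1] sets

$$
v_t\in\arg\min_v\big\{V\|b_t-v\|^2+\Phi_t\varphi_t(v)\big\},\qquad
\Phi_{t+1}=\big(\Phi_t+\varphi_t(v_t)-\beta\big)_+ .\tag{2}
$$

All links have the same $V$, $W$ and budget $\beta\in(0,1]$. The costs $\varphi_t:\mathbb R^d\to[0,1]$ satisfy $\varphi_t(0)=0$, and the minimum in (2) is assumed to exist. Costs may otherwise vary arbitrarily across links and rounds. We abbreviate $\varphi_t(v_t)$ to $\varphi_t$, and write

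$$P_t=\|b_t\|^2-\|e_{t+1}\|^2.$$

The three classes of costs are as follows.

- **Sparsification costs ($\nu=0$)** depend only on the support of $v$. The constant-plus-linear cost of [1] is an example. Each coordinate of a minimizer is zero or equals that of $b_t$.
- **Scale-invariant costs ($\nu=1/2$)** satisfy $\varphi_t(sv)=\varphi_t(v)$ for $s>0$. They cover low-rank messages, scaled signs, and sparsification after a rotation. Minimizing over $s$ gives $v_t\perp e_{t+1}$, so $\|v_t\|^2=P_t$.
- **General costs ($\nu=1$)** have no further restriction.

The quantity that governs spending is

$$H=\min\big\{h\beta^{-\nu},\ h^{(3-2\nu)/(3+\nu)}\big\}.\tag{3}$$

### C. Convergence Analysis

For a link and a horizon $T$, let

$$
X=\sum_{t=1}^{T}\|e_t\|^2,\qquad
I=\sum_{t<T}\big(\|b_t\|^2-\|e_t\|^2\big)_+,\qquad
D=\sum_{t<T}\|\Delta_t\|^2 .
$$

Write $X_s,I_s,D_s$ for their expectations at the server, and $X_c,I_c,D_c$ for their largest expectations over the clients. Let $\Gamma=\sum_{t<T}\mathbb E\|\nabla f(x_t)\|^2$.

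We use one result from [1]. Under the assumptions of Section III-A, its Theorem 1 gives, for any choice of messages,

$$\Gamma\le\frac{4(f(x_0)-f^*)}{\eta}+4L^2(X_s+X_c)+4\eta LpG^2T.\tag{4}$$

Assumption 1 also gives

$$D_c\le S:=2p\eta^2(\Gamma+G^2T).\tag{5}$$

The symbol $\lesssim$ hides absolute constants only.

## IV. Analysis of the Control Algorithm

### A. A Single Link

**Lemma 1.** On every sample path, $\sum_{t<T}P_t\le I\le2\sqrt{XD}+D$, and

$$\beta X\le2I+\frac{W^2}{2V},\tag{6}$$

$$\max\Big\{\frac{VX}{T},\ \sum_{t<T}(\varphi_t-\beta)\Big\}\le\sqrt{2VI+T+W^2}.\tag{7}$$

In particular,

$$\max\{\beta X,\ I\}\le\frac{22D}{\beta}+\frac{W^2}{V}.\tag{8}$$

*Proof.* Comparing $v_t$ with $b_t$ and with $0$ in (2) gives

$$V\|e_{t+1}\|^2\le\Phi_t,\qquad 0\le\Phi_t\varphi_t\le VP_t.\tag{9}$$

Telescoping gives $\sum P_t\le I$, and Cauchy–Schwarz gives $I\le2\sqrt{XD}+D$.

Since $\Phi_{t+1}^2\le\Phi_t^2+2\Phi_t\varphi_t+1$, we have $\Phi_t^2\le2VI+T+W^2$ for all $t\le T$. Now (7) follows from (9) and $\sum_{t<T}(\varphi_t-\beta)\le\Phi_T$.

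To prove (6), fix a level $\ell>0$. Let $\mathcal J\subseteq\{0,\dots,T-1\}$ be a maximal interval on which $\Phi_t>\ell$, and let $t'$ be its first round. The queue is not truncated between rounds of $\mathcal J$. If $t'>0$, then $\Phi_{t'}\le\ell+1-\beta$, and hence

$$\beta|\mathcal J|\le1+\sum_{t\in\mathcal J}\varphi_t .$$

If $t'=0$, the same holds with $W-\ell$ added on the right.

By (9), every round with $V\|e_{t+1}\|^2>\ell$ lies in such an interval. Also $V\|e_{t'}\|^2\le\ell$, by (9) or because $e_0=0$. An interval containing such a round therefore contains an upcrossing of $\ell$ by $V\|e_t\|^2$. Summing over these intervals,

$$
\begin{aligned}
\beta\,\#\{t:V\|e_{t+1}\|^2>\ell\}\le{}&\#\{t:V\|e_t\|^2\le\ell<V\|e_{t+1}\|^2\}\\
&+\sum_{t<T}\varphi_t\mathbf 1[\Phi_t>\ell]+(W-\ell)_+ .
\end{aligned}
$$

Integrating over $\ell>0$ gives

$$\beta VX\le V\sum_{t<T}\big(\|e_{t+1}\|^2-\|e_t\|^2\big)_++\sum_{t<T}\Phi_t\varphi_t+\frac{W^2}{2}.$$

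By (9), each of the first two terms is at most $VI$. This proves (6).

Finally, (6) and $4\sqrt{XD}\le\beta X/2+8D/\beta$ give $\beta X\le20D/\beta+W^2/V$. Since $I\le\beta X+2D/\beta$, (8) follows. ∎

### B. From the Clients to the Server

**Lemma 2.** For $\nu=1$, $D_s\le4(X_c+I_c)$. For $\nu=1/2$, $D_s\le I_c$. For $\nu=0$,

$$I_s\le2\big(\sqrt{X_s}+\sqrt{X_c}\big)\sqrt S+S.\tag{10}$$

*Proof.* The first two claims follow from convexity of the squared norm. For $\nu=1$, use $\|v_t\|\le2\|b_t\|$ and $\sum\|b_t\|^2\le X+I$. For $\nu=1/2$, use $\|v_t\|^2=P_t$.

For $\nu=0$, fix a coordinate. Let $y_t,w_t,d_t$ be the averages over $n$ of $|e_t^n|,|v_t^n|,|\Delta_t^n|$ in this coordinate. Since messages copy coordinates,

$$y_{t+1}+w_t\le y_t+d_t,\qquad |r_{t+1}|\le|a_t|\le|r_t|+w_t .$$

Thus $Z_t=y_t^2+2y_t|r_t|$ satisfies $Z_{t+1}\le(y_t+|r_t|+d_t)^2-(|r_t|+w_t)^2$. It follows that

$$(a_t^2-r_t^2)_+\le(|r_t|+w_t)^2-r_t^2\le Z_t-Z_{t+1}+2(y_t+|r_t|)d_t+d_t^2 .$$

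Sum over rounds and coordinates, using $Z_0=0\le Z_T$. Taking expectations and applying Cauchy–Schwarz and convexity gives (10). ∎

### C. Bounds on Spending

**Theorem 1.** There is an absolute constant $c>0$ such that, if $h\le c\beta^{1+\nu}$, then for all $V$, $W$ and $T$,

$$
\frac\Gamma T\lesssim U:=\frac{f(x_0)-f^*}{\eta T}+\Big(\eta Lp+\frac{h^2}{\beta^{2+2\nu}}\Big)G^2+\frac{L^2W^2}{V\beta^{1+2\nu}T}.
$$

With $K=p\eta^2(U+G^2)$, every link satisfies

$$\frac1T\sum_{t=1}^T\mathbb E\|e_t\|^2\lesssim\frac{K}{\beta^{2+2\nu}}+\frac{W^2}{V\beta^{1+2\nu}T},$$

$$\frac1T\sum_{t<T}\mathbb E\varphi_t-\beta\lesssim\sqrt{\frac{1+VK\beta^{-1-2\nu}}{T}}+\frac{W}{\beta^\nu T}.$$

*Proof.* We first show that every link satisfies

$$\beta\,\mathbb EX+\mathbb EI\lesssim\beta^{-2\nu}\big(S/\beta+W^2/V\big).\tag{11}$$

For clients, (5) and (8) give this without the factor $\beta^{-2\nu}$.

For the server and $\nu>0$, Lemma 2 then gives $D_s\lesssim\beta^{-2\nu}(S+\beta W^2/V)$, and (8) yields (11).

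For the server and $\nu=0$, (10) and the client bound give $I_s\le\beta X_s/4+O(S/\beta+W^2/V)$. Together with (6), this yields (11).

By (9), $VX\le T(W+T)$, so $\Gamma$ is finite by (4). Substitute (11) and (5) into (4). The coefficient of $\Gamma$ on the right is $O(h^2\beta^{-2-2\nu})$, which is at most $1/2$ for small $c$. Hence $\Gamma\lesssim UT$ and $S\lesssim KT$. The remaining claims follow from (11), (7) and Jensen's inequality. ∎

**Theorem 2.** For every $\eta\le1/(4Lp)$ and all $V$ and $W$, every link satisfies

$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\varphi_t-\beta\lesssim H.$$

*Proof.* For a quantity $Y$ depending on $T$, put $\hat Y=\limsup_TV\,\mathbb EY/T^2$. Since $VX\le T(W+T)$, each link has $\hat X\le1$. By (4) and (5),

$$\hat S\le8h^2(\hat X_s+\hat X_c)\le1.\tag{12}$$

By (7), both $\hat X$ and the long-run violation of a link are at most $(2\hat I)^{1/2}$. We also have $\hat I\le2(\hat X\hat D)^{1/2}+\hat D$. Therefore

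$$\hat I\lesssim\hat D^{2/3}\quad\text{whenever }\hat D\lesssim1.\tag{13}$$

Applying (8) and (13) to the clients gives

$$\hat I_c\lesssim\min\{\hat S/\beta,\ \hat S^{2/3}\},\qquad \hat X_c\lesssim\min\{\hat S/\beta^2,\ \hat S^{1/3}\}.$$

Define $\varrho\ge0$ by

$$\varrho^3=\min\{\hat S\beta^{-2\nu},\ \hat S^{1-2\nu/3}\},\tag{14}$$

so that $\hat S\le\varrho^3\le1$. We claim that every link has $\hat I\lesssim\varrho^2$. This is already shown for clients. For the server and $\nu>0$, Lemma 2 gives $\hat D_s\lesssim\varrho^3$, and (13) applies. For $\nu=0$, (10) gives $\hat I_s\lesssim\hat I_s^{1/4}\hat S^{1/2}+\hat S^{2/3}$, so $\hat I_s\lesssim\hat S^{2/3}=\varrho^2$.

Thus every violation and every $\hat X$ is $O(\varrho)$, and (12) gives $\hat S\lesssim h^2\varrho$. Substituting into (14),

$$\varrho^3\lesssim h^2\varrho\,\beta^{-2\nu},\qquad \varrho^3\lesssim(h^2\varrho)^{1-2\nu/3}.$$

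These two inequalities give $\varrho\lesssim H$. ∎

### Insights

*1)* Inequality (8) is the queue-independent bound asked for in [1]. It holds for every input and cost sequence, and for $W=0$ it does not involve $V$.

*2)* For $c\le1$, the condition of Theorem 1 is equivalent to $H\le c\beta$. Theorem 3 below shows that the budget can fail when $H\ge700\beta$, so no choice of $V$ or $W$ changes the order of the threshold.

*3)* The exponents have an informal explanation. A link that spends at rate $\kappa$ damps its residual at a rate of about $\kappa$. If the client spends $\gamma$ and the server spends $\delta\ge\gamma$, an oscillation can sustain itself when $\delta\gamma^\nu\approx h$. A smaller client budget therefore permits more spending at the server. But the client's queue must grow to hold its growing residual, which forces $\gamma\gtrsim\delta^{3/(3-2\nu)}$. This restriction and $\gamma\ge\beta$ give the two terms of (3).

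## V. Matching Examples

### A. Results

**Theorem 3.** Fix $\nu\in\{0,1/2,1\}$, $L,V>0$, $W\ge0$ and $0<\eta\le1/(4L)$. Let $p=1$, and suppose $H\ge700\beta$. There is an instance with one client, exact gradients, a convex $L$-smooth loss, and deterministic costs of class $\nu$ fixed in advance, with the following properties.

- Every minimizer in (2) along the run is unique.
- The server's average spending converges to a limit of at least $\beta+H/700\ge2\beta$.
- The ratio $\|\nabla f(x_t)\|^2/t$ converges to a positive limit.

For $\nu=1/2$, the costs have the form $\min\{1,c_t\|R_tv\|_0\}$ with $R_t$ orthogonal.

We prove the case $\nu=0$ in Section V-B and the other cases in the appendix. With zero computation cost, the examples satisfy every assumption of [1] except boundedness of the buffers.

**Corollary 1.** Fix $L,V,W$ and a sufficiently small $h$. There is a single instance with general costs on which a budget of order $h^{1/2}$ is met, while the smaller budget $h^{3/4}$ makes the server spend $\Omega(h^{1/4})$ per round. For scale-invariant costs, the same holds with $h^{2/3}$, $h^{6/7}$ and $\Omega(h^{4/7})$.

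*Proof.* For $\beta=h^{3/(3+\nu)}$ and $\nu>0$, we have $H=h^{(3-2\nu)/(3+\nu)}\ge700\beta$ when $h$ is small. Take the instance of Theorem 3. Its costs are lower semicontinuous, so the controller is defined for any budget. Theorem 1 applies to the same instance with budget $(h/c)^{1/(1+\nu)}$. ∎

### B. Sparsification Costs

Let $d=1$. The client has zero cost, so it forwards every update. The server has zero cost in the first $\lceil W/\beta\rceil$ rounds and cost $\mathbf 1[u\ne0]$ afterwards. Its queue is empty in the first paid round. Up to and including that round, (1) is therefore gradient descent.

Let $m=\lceil3/h\rceil$, so that $m\beta\le1/2$. For $k\ge1$, define

$$\Theta_k=k(1-m\beta),\qquad J_k=(1+1/m)\sqrt{\Theta_k/V},$$

$$z_1=0,\qquad z_{k+1}=z_k+(-1)^kJ_k,\qquad f'(z_k)=\frac{(-1)^{k+1}J_k}{m\eta}.$$

The odd-indexed points increase to $+\infty$, and the even-indexed points decrease to $-\infty$. Define $f'$ by linear interpolation. Its slope between $z_2$ and $z_1$ is $(1+\sqrt2)/(m\eta)$. By concavity of $k\mapsto J_k$, its slope between $z_k$ and $z_{k+2}$ is

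$$\frac{J_{k+2}-J_k}{m\eta\,(J_{k+1}-J_k)}\in\Big[\frac1{m\eta},\frac2{m\eta}\Big].$$

So $f$ is strongly convex and $L$-smooth.

A gradient step is a bijection of $\mathbb R$, so we can choose $x_0$ such that the first paid round ends at $z_1$. The message in that round is nonzero because $f'(z_1)\neq0$, and the queue becomes $1-\beta$.

Divide the later rounds into blocks of length $m$. Suppose block $k$ starts at $z_k$ with zero residual and queue $\Theta_k+(m-1)\beta$, as block 1 does. Until the server transmits, the $i$-th round of the block has $|a_t|=iJ_k/m$ and queue $\Theta_k+(m-i)\beta$.

For $i<m$, we have $Va_t^2\le(1-m^{-2})^2\Theta_k$, so the server is silent. For $i=m$, we have $Va_t^2>\Theta_k$, so it sends its whole buffer. The model moves to $z_{k+1}$, and the hypothesis holds for block $k+1$.

The spending therefore converges to $1/m\ge\beta+h/7$, and $f'(z_k)^2$ is proportional to $k$. ∎

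If $W\ge1$, the free rounds can be omitted: start at $z_1$ and use $\Theta_k=W+\beta-1+k(1-m\beta)$. Thus for $W=0$ or $W\ge1$, the failure occurs with a constant price per message.

## VI. Conclusion

We have determined, up to absolute constants, when the FlexFL controller meets its budget and how much it can spend when it does not. For sparsification in a fixed basis, the worst-case spending stops falling once the budget drops below order $h$. For richer costs, it rises as the budget falls further.

We have not optimized the constants. Our examples for $\nu>0$ use time-varying costs chosen with knowledge of $\eta,\beta,V$ and $W$. Whether Corollary 1 can hold for independent and identically distributed costs remains open.

## Appendix: Proof of Theorem 3 for $\nu\in\{1/2,1\}$

We construct a solution of (1), called the *plan*, and then find costs that make the controller follow it. Let $t_1=\lceil W/\beta\rceil+1$.

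### A. Pricing a Plan

**Lemma 3.** Let $14\beta\le\kappa\le1/36$. Suppose that the plan of a link has $e_{t+1}=0$ for $t<t_1$. Suppose also that there are numbers $M_t>0$ such that, for all $t$,

$$\|e_{t+1}\|^2\le M_t,\qquad P_t\ge\kappa M_t/2,\tag{15}$$

$$2VM_{t_1}\le\kappa/7,\qquad -\beta/2\le2V(M_{t+1}-M_t)\le\kappa/7.\tag{16}$$

Then there are costs under which each planned message is the unique minimizer in (2), and

$$\sum_{t<T}\varphi_t=\beta T+2VM_T+O(1).$$

If $v_t\perp e_{t+1}$ for all $t$ and $d>1+1/\beta$, the costs can be taken as $\min\{1,c_t\|R_tv\|_0\}$ with $R_t$ orthogonal.

*Proof.* Set $c_t=0$ for $t<t_1-1$, and

$$c_{t_1-1}=\beta+2VM_{t_1},\qquad c_t=\beta+2V(M_{t+1}-M_t)\quad(t\ge t_1).$$

If the link pays these prices, then $\Phi_{t_1-1}=0$ and $\Phi_t=2VM_t$ for $t\ge t_1$. The formula for the total cost follows by telescoping.

Since $P_t>0$, we have $v_t\ne0$. Let $v_t$ cost $c_t$, and let every other nonzero message cost $1$. For $t<t_1$, we have $\Phi_tc_t=0$, so $v_t=b_t$ is the unique minimizer. For $t\ge t_1$, we have $\beta/2\le c_t\le3\kappa/14$, and so

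$$\Phi_tc_t<VP_t,\qquad V\|e_{t+1}\|^2+\Phi_tc_t<\Phi_t .$$

The planned message thus beats both silence and every message of cost $1$.

In the orthogonal case, choose $R_t$ to map $v_t$ to a multiple of $(1,0,\dots,0)$ and $e_{t+1}$ to a multiple of $(0,1,\dots,1)$. Rounds $t<t_1$ and messages of cost $1$ are handled as before. The other messages cost $c_t\|R_tv\|_0$. For this cost, (2) is minimized by keeping the coordinates of $R_tb_t$ whose squares exceed $\Phi_tc_t/V$. The first coordinate has square $P_t>\Phi_tc_t/V$. Each other coordinate has square at most $M_t/(d-1)<\beta M_t\le\Phi_tc_t/V$. Hence $v_t$ is again the unique minimizer. ∎

### B. An Oscillation of Constant Amplitude

Define

$$\delta=\frac H{48},\qquad \gamma=\max\big\{14\beta,\ (16\delta^3)^{1/(3-2\nu)}\big\},\qquad \alpha=\delta\gamma^{\nu-1},\qquad h_*=3\gamma\alpha.$$

From $700\beta\le H\le1$, we get

$$14\beta\le\gamma\le\delta\le\tfrac1{36},\qquad 16\delta\alpha^2\le\gamma,\qquad \alpha\le\tfrac14.\tag{17}$$

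By (3), we also have

$$h_*=3\delta\gamma^\nu\le3\max\big\{14\delta\beta^\nu,\ 16\delta^{(3+\nu)/(3-2\nu)}\big\}\le h.$$

The model has a complex coordinate $x$ and a real coordinate $w$. The loss is $f=\frac{h_*}{2\eta}(|x|^2+w^2)$, which is $L$-smooth. Coordinates added later do not affect $f$.

For $\nu=1$, let $z=-1$. For $\nu=1/2$, let $z=e^{i\phi}$, where $\phi\in(0,\pi)$ satisfies $|1-z|=\sqrt\gamma$. Put $\zeta=\alpha(1+i)$ and $\lambda=(\zeta-1)/(1-\bar z)$. Given real amplitudes $\rho_t$, define the complex coordinate of the plan by

$$
y_t=\frac{h_*\rho_tz^t}{1-z},\quad x_t=\frac{y_t-y_{t+1}}{h_*},\quad r_t=\lambda(x_t-x_{t-1}),\quad e_t=y_t-x_t-r_t .\tag{18}
$$

Set $b_t=e_t-h_*x_t$, $v_t=b_t-e_{t+1}$ and $u_t=x_{t+1}-x_t$. Then $v_t=u_t+r_{t+1}-r_t$, so the recursions (1) hold. Moreover,

$$r_{t+1}=\lambda u_t,\qquad a_t=(1+\lambda)u_t.\tag{19}$$

If $\rho_t\equiv1$, each signal equals $z^t$ times a constant, which we mark by $\circ$:

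$$
\begin{gathered}
x^\circ=1,\quad u^\circ=z-1,\quad r^\circ=\zeta-1,\quad a^\circ=z\zeta-1,\\
v^\circ=(z-1)\zeta,\quad e^\circ=\frac{h_*}{1-z}-\zeta,\quad b^\circ=\frac{h_*z}{1-z}-\zeta .
\end{gathered}
$$

By (17), $1/4\le|a^\circ|^2\le2$ and $|b^\circ|\le(3\sqrt\gamma+\sqrt2)\alpha\le2\alpha$. Using $\operatorname{Re}\frac1{1-z}=\frac12$, we compute

$$
|a^\circ|^2-|r^\circ|^2=2\operatorname{Re}\big((1-z)\zeta\big)\ge2\delta,\qquad
|b^\circ|^2-|e^\circ|^2=2h_*\alpha=6\gamma\alpha^2 .
$$

For $\nu=1/2$, the inequality uses $1-\cos\phi+\sin\phi\ge|1-z|$. In that case we also have $|u^\circ|^2=\gamma$ and $|v^\circ|^2=2\gamma\alpha^2$.

Take $\kappa=\gamma$ at the client and $\kappa=\delta$ at the server. We have shown that, at constant amplitude, both links satisfy the following conditions strictly, in the generic link notation:

$$P_t\ge\kappa\|b_t\|^2,\qquad\text{and, if }\nu=\tfrac12,\quad P_t\ge\|v_t\|^2 .\tag{20}$$

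### C. Growing the Oscillation from Rest

Define $\theta$ by $2V|a^\circ|^2\theta=\delta/14$. For small $\xi>0$, use in (18) the amplitudes

$$\rho_t=\sqrt{\xi^{-2}+\theta\,(t-t_1-1)_+}-\xi^{-1}.$$

Then $x_t=e_t=r_t=0$ for $t\le t_1$. Below, constants in $O(\cdot)$ may depend on the parameters already fixed, but not on $t$ or $\xi$.

Write $\rho'_t=\rho_{t+1}-\rho_t$. We have $0\le\rho'_t\le\theta\xi/2$ and $0\le\rho_{t+1}^2-\rho_t^2\le\theta$. We also have

$$\rho_t\,|\rho'_{t+k+1}-\rho'_{t+k}|=O(\xi^2)\qquad\text{for }|k|\le1.$$

Indeed, for $t\le t_1+2$ both factors are $O(\xi)$. For later $t$, the second factor is at most $\theta^2/\big(4(\rho_{t+k}+\xi^{-1})^3\big)$.

Each signal $Y_t\in\{x_t,e_t,b_t,v_t,a_t\}$ has the form

$$Y_t=z^t\Big(Y^\circ\rho_t+\sum_{|k|\le1}C_k\rho'_{t+k}\Big),$$

with coefficients $C_k$ independent of $t$ and $\xi$. The preceding estimates give

$$|Y_t|^2=|Y^\circ|^2\rho_t^2+O(\xi\rho_t+\xi^2),\tag{21}$$

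$$|Y_{t+1}|^2-|Y_t|^2=|Y^\circ|^2(\rho_{t+1}^2-\rho_t^2)+O(\xi^2).\tag{22}$$

By (19), the server satisfies (20) in the complex coordinate for any amplitudes.

By (21) and strictness, the client satisfies (20) in this coordinate once $\rho_t/\xi$ exceeds a constant. The sequence $\rho_t$ is nondecreasing, and $\rho_{t_1+1+k}/\xi\to\theta k/2$ as $\xi\to0$. So there is a round $t_2$, the same for all small $\xi$, from which (20) holds. It holds trivially for $t<t_1$. For $t_1\le t<t_2$, it can fail only by $O(\xi^2)$.

We cover this deficit using the real coordinate. Start at $w_0<0$. In this coordinate the server always forwards its whole buffer. The client does too, except that it retains a residual $j>0$ after each round $t\in[t_1,t_2)$.

For $j=0$, we would have $w_t=(1-h_*)^tw_0$ and positive messages throughout. Only finitely many rounds are perturbed. Hence, for small $j$, all messages remain positive, all buffers are at most $|w_0|$, and $(1-\gamma)b_t^2>j^2$ on $[t_1,t_2)$. On that interval, the client's real coordinate satisfies

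$$P_t-\gamma b_t^2=(1-\gamma)b_t^2-j^2>0,\qquad P_t-v_t^2=2jv_t>0 .$$

These margins do not depend on $\xi$. Whenever a link forwards its whole buffer, (20) holds in this coordinate as well. Since (20) is additive over coordinates, both links satisfy it in every round once $\xi$ is small.

For each link, let $M_t>0$ be its squared buffer norm over the two coordinates. Then (20) implies (15).

By (22) and (17), the increments of $2VM_t$ lie within $O(\xi^2+w_0^2)$ of

$$[0,\ \delta/14]\ \text{ at the server},\qquad [0,\ 16\alpha^2\delta/14]\subseteq[0,\ \gamma/14]\ \text{ at the client}.$$

Also $M_{t_1}=O(\xi^2+w_0^2)$. Choosing $|w_0|$, then $j$, then $\xi$ sufficiently small gives (16).

### D. Orthogonality and Completion of the Proof

For $\nu=1$, Lemma 3 now applies to both links.

For $\nu=1/2$, we must also make messages orthogonal to residuals. By (20), each link has

$$s_t:=\langle e_{t+1},v_t\rangle=\tfrac12\big(P_t-\|v_t\|^2\big)\ge0 .$$

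Give each link a new complex coordinate, in which it has zero input and holds the residual $i^t\sqrt{s_t}$ after round $t$. This residual is zero for $t<t_1$. Successive residuals in the new coordinate are perpendicular, so it contributes $-s_t$ to $\langle e_{t+1},v_t\rangle$. The total inner product is now zero.

Keep the same numbers $M_t$. In terms of the old signals, the new squared residual is

$$\|e_{t+1}\|^2+s_t=\langle e_{t+1},b_t\rangle\le M_t .$$

The new $P_t$ equals the squared norm of the new message. It is therefore at least $\|v_t\|^2+s_t$, which is at least half of the old $P_t$. So (15) still holds.

The server immediately forwards whatever arrives in the client's new coordinate. This preserves orthogonality and (15). After adding idle coordinates so that $d>1+1/\beta$, we can apply the second part of Lemma 3.

In both cases, induction on $t$ shows that the controller follows the plan. By (21), the server has $2VM_T/T\to\delta/14$. Its average spending therefore converges to $\beta+H/672$. Finally, (21) gives $\|\nabla f(x_t)\|^2/t\to(h_*/\eta)^2\theta>0$. ∎
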